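# Risk Aversion Makes Bayesian Optimization Inapproximable: A Dichotomy for Robustness Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret bounds of confidence-bound methods under input uncertainty are essentially the same for the expectation and for risk-averse robustness measures. We show that the two problems differ sharply when algorithms are compared with the Bayes-optimal policy. Unless NP has randomized quasi-polynomial-time algorithms, a regular concave robustness measure admits an efficient approximation of this policy if and only if it is affine. For every regular non-convex measure, including the worst case over two environments, it is hard to distinguish Gaussian priors on which $n$ noisy evaluations give regret $n^{-1/3}$ from priors on which superpolynomially many noise-free evaluations leave regret $1/\mathrm{polylog}\,n$. We also identify a condition on the prior that removes this obstruction. If a share $\kappa$ of the prior is a main effect of the design variable, posterior sampling with a polynomial budget is within a factor $\tilde O(\kappa^{-1/2})$ of the optimum for every regular Lipschitz measure. The exponent $1/2$ cannot be improved.

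## 1. Introduction

We study how closely an efficient algorithm can approach the best possible algorithm in Bayesian optimization (BO) under input uncertainty. A black-box function $f(x,w)$ depends on a design $x\in\mathcal X$ and an environment $w\in\Omega$. A robustness measure $\rho$ summarizes each design by $F(x)=\rho(f(x,\cdot))$, and the task is to find
$$x^*\in\operatorname*{argmax}_{x\in\mathcal X}F(x).$$

Under a Gaussian process (GP) prior, Inatsu (2025) proved that one randomized GP-UCB method has expected simple regret $O(\sqrt{\gamma_t\log|\mathcal X\times\Omega|/t})$, where $\gamma_t$ is the maximum information gain. The bound is identical for the expectation, the worst case, value-at-risk (VaR) and conditional value-at-risk (CVaR). This suggests that the choice of measure matters little.

However, the aim of BO is to spend few evaluations, and $\gamma_t$ does not say how many a given prior requires. The exact benchmark is $\mathrm{OPT}_n$, the smallest expected regret of any policy with $n$ evaluations. We ask for which measures an efficient algorithm can approach it, even with a polynomially larger budget. Posterior inference, evaluation of $\rho$ and enumeration of $\mathcal X$ are all easy in our setting, so the only difficulty is deciding what to evaluate.

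We show that every departure from linearity in the risk-averse direction makes this decision intractable. Independent Gaussian coordinates can act as a random oracle, and designs can encode short certificates that a formula is satisfiable. A policy that knows a satisfying assignment quickly reaches a certain linear score. If the formula is unsatisfiable, no policy does. For a linear measure this advantage is minor, because much higher scores remain out of everyone's reach. A non-convex measure has a peak along some line, and we place the peak at that score.

### 1.1. Related Work

Information-gain bounds originate with Srinivas et al. (2010). They were extended to worst-case, distributionally robust and CVaR objectives by Bogunovic et al. (2018), Kirschner et al. (2020) and Nguyen et al. (2021). Ma et al. (2026) sharpen the adversarially robust bound, and Cai and Scarlett (2021) prove statistical lower bounds. Cakmak et al. (2020) use one-step lookahead. These results do not compare an algorithm with the optimal multi-step policy for each prior.

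Hardness is known for several related problems. Golovin and Krause (2011) prove inapproximability of adaptive optimization under general non-Gaussian priors. Krause et al. (2008) prove it for non-adaptive robust observation selection, where a logarithmically larger budget restores tractability. Kosoy and Pathak (2026) prove hardness in a different robust bandit model. Our lower bound holds for centered Gaussian priors, fixed noise, a fixed set of environments and a superpolynomially larger budget.

The construction adapts the succinct arguments of Kilian (1992) and Micali (2000), with extraction as in Valiant (2008). Huang et al. (2023) used Micali's arguments to prove hardness of approximation in meta-complexity. These arguments check oracle answers exactly. Here the whole verification must be one linear functional of a Gaussian vector, which requires a new soundness analysis. Our upper bound adapts the hybrid argument of O'Donnell et al. (2005) and the potential method of Blanc et al. (2021).

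### 1.2. Contribution

- We prove that the Bayes-optimal policy is inapproximable for every regular non-convex measure and for the probability threshold robustness (PTR) measure. This is the main result (Theorem 4.1).
- We classify the regular concave measures: only the affine ones are approximable (Corollary 4.2).
- For priors with a main effect, we give an approximation algorithm for all regular Lipschitz measures, with optimal exponent in the size of that effect (Theorems 4.2 and 4.3).

**Table 1.** Ratio to $\mathrm{OPT}_n$ attainable with polynomial time and budget. Lower bounds use Assumption 2.1.

| Measure | Arbitrary prior | Main-effect share $\kappa$ |
|---|---|---|
| Expectation | logarithmic | logarithmic |
| Worst case, CVaR, other regular non-convex Lipschitz measures | inapproximable | $\tilde O(\kappa^{-1/2})$, exponent optimal |
| Mean–variance, PTR | inapproximable | not treated |

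## 2. Preliminary

**Problem Setup.** The sets $\mathcal X$ and $\Omega$ are finite, $J=|\Omega|$, and $w$ has a distribution $P$ with smallest mass $p_{\min}>0$. The prior is $f\sim\mathcal{GP}(0,k)$, where $k$ is positive semidefinite with diagonal at most $1$. An evaluation returns $f(x_t,w_t)$ plus independent $N(0,\sigma^2)$ noise. In the *simulator setting* the policy chooses $(x_t,w_t)$. In the *uncontrollable setting* it chooses $x_t$ and observes $w_t\sim P$.

A policy may be adaptive and randomized. It ends by recommending $\hat x$, with regret $r=F(x^*)-F(\hat x)$. We define $\mathrm{OPT}_n$ as the infimum of $\mathbb E[r]$ over policies with at most $n$ evaluations. We fix $\Omega,P,\sigma$ and $\rho$, and constants may depend on them. An *instance* is $(\mathcal X,k)$, with $k$ given as a rational matrix.

**Regularity Assumption.** We call $\rho:\mathbb R^\Omega\to\mathbb R$ *regular* if:

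1. $\rho(\vartheta+c\mathbf 1)=\rho(\vartheta)+c$ for all $c\in\mathbb R$.
2. Its sup-norm Lipschitz constant on the ball of radius $R$ is bounded by a polynomial in $R$.
3. It can be evaluated to any requested number of bits in polynomial time.

For $J\ge2$ and rational parameters, the following measures are regular, concave and not affine, hence not convex:

- the worst case;
- CVaR, defined as the average of the lower quantiles;
- the worst expectation over a polytope containing at least two distributions;
- the mean minus a positive multiple of the mean absolute deviation, standard deviation or variance.

VaR is regular, and it is non-convex when, for example, $P$ is uniform and the level is at most $1-1/J$. The PTR measure $P(\vartheta(w)\ge\bar h)$ is not regular. We treat it separately, for rational $\bar h>0$.

**Approximability.**

**Definition 2.1.** A measure is *approximable* if a randomized algorithm, given an instance, $n$ and $\delta\in(0,1/2)$, runs in time polynomial in the input length, $n$ and $1/\delta$, uses $\mathrm{poly}(n,1/\delta,\log|\mathcal X|)$ evaluations, and satisfies
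$$\mathbb E[r]\le\mathrm{polylog}(|\mathcal X|/\delta)\cdot\mathrm{OPT}_n+\delta .$$
Algorithms read and sample real numbers to polynomially many bits.

**Assumption 2.1.** 3SAT on formulas of size $s$ has no bounded-error randomized algorithm with running time $2^{(\log s)^{O(1)}}$.

**Tools.** If $\theta\sim N(0,I_p)$, a $1$-Lipschitz function of $\theta$ exceeds its mean by more than $u$ with probability at most $e^{-u^2/2}$. In particular, with $\chi=\sqrt{2/\pi}=0.7978\ldots$,
$$\mathbb P\big(\pm(\|\theta\|_1/\sqrt p-\chi\sqrt p)>u\big)\le e^{-u^2/2}.\tag{2.1}$$
We also use the Gaussian Poincaré inequality $\mathrm{Var}\,\phi(\zeta)\le\mathbb E\phi'(\zeta)^2$ for $\zeta\sim N(0,1)$.

The PCP theorem (Arora et al., 1998) gives a constant $c_0>0$ and a polynomial-time map from 3-CNF formulas $\varphi$ of size $s$ to 3-CNF formulas $\varphi'$ with the following properties. If $\varphi$ is satisfiable, so is $\varphi'$. Otherwise, every assignment violates at least a fraction $c_0$ of the clauses of $\varphi'$. After repeating clauses, adding unused variables and halving $c_0$, we may index both the variables and the clauses of $\varphi'$ by $\{\pm1\}^d$, where $d=O(\log s)$.

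## 3. Proposed Construction and Method

Sections 3.1 and 3.2 construct the hard priors. Section 3.3 describes the algorithm.

### 3.1. A Gaussian Process Encoding a Formula

Fix $\varphi$ with $s$ sufficiently large, and an integer $u\in[\log s,s]$. Put
$$m=\lceil14/c_0\rceil^2d^3u^2,\qquad \nu=3md,\qquad \ell=(150\nu u)^2,$$
$$H=\chi(\sqrt{md}+\sqrt\ell),\qquad h=\lfloor H\rfloor-4u .$$
All of these are $u^{O(1)}$, and $u+1\le h\le\sqrt\ell-1$.

A *label* is a vector in $\{\pm1\}^\ell$. Each ordered pair of labels $p=(p^{+1},p^{-1})$ indexes a *hash block* $\theta_p\in\mathbb R^\ell$. Each label $z$ indexes a *challenge block* $\theta_z\in\mathbb R^{md}$. All blocks are independent standard Gaussian vectors.

A *path* from a label $z$ to a variable $i=(i_1,\dots,i_d)$ is any sequence of pairs $p_1,\dots,p_d$. It defines labels $z_0=z$ and $z_j=p_j^{\,i_j}$. Its *links* are $(z_{j-1},p_j)$ for $1\le j\le d$, and its *value* is the first coordinate of $z_d$.

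A *certificate* $v$ consists of:

- a root label $z$;
- a list of clauses $c=(c_1,\dots,c_m)\in\{\pm1\}^{md}$;
- for each listed clause, paths from $z$ to its three variables whose values satisfy that clause.

It has $\nu$ links, counted with multiplicity. Its score is
$$g(v)=\frac{\langle c,\theta_z\rangle}{\sqrt{md}}+\frac1\nu\sum_{\text{links }(z',p)}\frac{\langle z',\theta_p\rangle}{\sqrt\ell}.\tag{3.1}$$
For each pair $p$ we also add a *decoy*, whose score is the first coordinate of $\theta_p$. Let $V$ be the set of certificates and decoys. Then $g$ is a centered GP on $V$ with standard deviation at most $2$.

**Lemma 3.1.** Let $\varphi$ be satisfiable. Suppose that requesting a block returns an estimate depending only on that block and on independent randomness. Some procedure requests at most $2^d$ hash blocks and one challenge block, and outputs a certificate $v$ involving only those blocks, with the following property. Outside an event of probability at most $(2^d+1)e^{-u^2/2}$, if all coordinate errors are at most $u/(4\sqrt\ell)$, then $g(v)\ge h+1$.

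**Lemma 3.2.** Let $\varphi$ be unsatisfiable. Suppose that a randomized procedure adaptively reads at most $Q$ blocks exactly, and outputs $v\in V$ involving only blocks that it has read. Then
$$\mathbb P(g(v)>h-1)\le6Q^2e^{-u^2/2}.$$

### 3.2. A Prior for a Given Robustness Measure

**Lemma 3.3.** Let $\rho$ be regular and not convex. There are rational constants $c_\rho,R>0$ such that, for every sufficiently small $\eta>0$, one can compute in time $\mathrm{poly}(1/\eta)$ rational vectors $a,b$ of sup norm at most $R$ satisfying
$$\rho(a+tb)\le\rho(a)-c_\rho t^2+\eta\qquad(|t|\le1).$$

For the worst case over two environments, one can take $a=0$ and $b=(1,-1)$.

Let $K_1$ be an integer at least $2R$ times the Lipschitz constant of $\rho$ on the ball of radius $3R$. Put
$$\Lambda=3K_1+4,\quad B=32\nu\sqrt\ell,\quad \eta=\frac{c_\rho}{(4K_1+2)B^2},\quad L=\lceil(2u/\eta)^2\rceil,$$
$$S=s(2^d\ell+md+L)\lceil1+\sigma^2\rceil B^2u^2,\qquad N=S^2,\qquad n=S^5,$$
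and take $a,b$ from Lemma 3.3. We need the offset $a$ although the prior is centered. To produce it, take one more independent block $\theta_0\sim N(0,I_L)$ and define
$$Z(\xi)=\langle\xi,\theta_0\rangle/\lceil\chi L\rceil,\qquad \xi\in\{\pm1\}^L.$$
The maximum $Z^*$ of $Z$ is close to $1$.

The set $\mathcal X$ contains two kinds of designs. A *main design* is $x=(v,\xi,\alpha)$ with $v\in V$, $\xi\in\{\pm1\}^L$ and $\alpha\in\{0,1/N,\dots,1\}$. For it,
$$f(x,\cdot)=Z(\xi)(a+\Lambda\mathbf 1)+\frac{\alpha g(v)-hZ(\xi)}{B}\,b.\tag{3.2}$$
There is also one *probe* for each coordinate $\zeta$ of each block, including $\theta_0$, with $f(x,\cdot)=(\zeta/B)\mathbf 1$.

Thus $f$ is a centered GP with a rational kernel. Its variance is $O(L^{-1}+B^{-2})=o(1)$, and its kernel matrix can be written down in time $2^{u^{O(1)}}$.

### 3.3. An Algorithm for Priors with a Main Effect

**Definition 3.1.** A prior has *main-effect share* $\kappa\in(0,1/J]$ if some kernel $k_{\mathcal X}$ on $\mathcal X$ satisfies
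$$\kappa\,k_{\mathcal X}\otimes\mathbf 1\mathbf 1^\top\preceq k\preceq k_{\mathcal X}\otimes I_J.$$

For example, consider a product kernel whose factor on $\Omega$ has extreme eigenvalues $0<\lambda_{\min}\le\lambda_{\max}$. It has share $\lambda_{\min}/(J\lambda_{\max})$, whatever $\mathcal X$ is. This includes the Gaussian kernel.

Let $\rho$ be regular and globally $K$-Lipschitz in the sup norm, so that $K\ge1$. Write $\mu_t,\sigma_t$ for the posterior mean and standard deviation after $t$ rounds, and put $\bar\sigma_t(x)=\max_w\sigma_t(x,w)$. For affine $\rho$ we allow any prior, set $\kappa=1$, and instead let $K\bar\sigma_t(x)$ be the posterior standard deviation of $F(x)$.

**Algorithm 1 (softened posterior sampling).** Given $n$ and $\delta\in(0,1)$, set
$$\beta=4\log\frac{12K|\mathcal X\times\Omega|}{\delta},\qquad \tau=\frac{\delta\sqrt\kappa}{27K\beta^2},$$
$$T=\left\lceil J^2(1+\sigma^2)\Big(\frac{12K^2\beta^{1/2}J^{3/2}(n+1)}{\tau\delta}\Big)^4\right\rceil.$$

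1. For $t=1,\dots,T$, draw $f'$ from the posterior. Draw $x_t$ with probability proportional to $\exp(\rho(f'(x,\cdot))/\tau)$, and evaluate $(x_t,w)$ once for every $w$.
2. Recommend a maximizer of $\rho(\mu_T(x,\cdot))-K\beta^{1/2}\bar\sigma_T(x)$.

## 4. Theoretical Analysis

Proofs of the lemmas and of the following results are in Appendix A.

**Theorem 4.1.** Let $\rho$ be regular and not convex, or let it be the PTR measure. There is a constant $C$ with the following property. From a 3-CNF formula $\varphi$ of sufficiently large size $s$ and an integer $u\in[\log s,s]$, one can compute in time $2^{u^C}$ an instance and an integer $n\in[s,s^C]$ such that:

1. If $\varphi$ is satisfiable, then $\mathrm{OPT}_n\le n^{-1/3}$, even in the uncontrollable setting.
2. If $\varphi$ is unsatisfiable, every policy with at most $e^{u^2/8}$ evaluations has $\mathbb E[r]\ge u^{-C}$, even in the simulator setting without noise.

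With $u=\lceil\log s\rceil$, the budget in the second case is superpolynomial in $n$. Under Assumption 2.1, therefore, no efficiently computable replacement for $\gamma_t$ can determine the required number of evaluations up to a polynomial.

**Corollary 4.1.** For these measures, the following hold in both settings.

1. Under Assumption 2.1, $\rho$ is not approximable.
2. Suppose that 3SAT has no randomized $2^{s^\epsilon}$-time algorithm for some $\epsilon>0$. Then, for some $c>0$, no polynomial-time algorithm attains $\mathbb E[r]\le n^{-1/10}$ with $\exp(n^c)$ evaluations on all inputs with $\mathrm{OPT}_n\le n^{-1/3}$.

### 4.1. Tractable Cases and the Dichotomy

**Theorem 4.2.** Let $\rho$ be regular and $K$-Lipschitz. Suppose that the prior has main-effect share $\kappa$, or that $\rho$ is affine and $\kappa=1$. Algorithm 1 uses $JT$ evaluations and satisfies
$$\mathbb E[r]\le56K\beta\,\kappa^{-1/2}\,\mathrm{OPT}_n+\delta.$$

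In the uncontrollable setting, evaluate each $x_t$ exactly $\lceil p_{\min}^{-1}\log(JT/\delta')\rceil$ times and keep the first observation for each $w$. Some round misses an environment with probability at most $\delta'$, independently of $f$. Since $r\le2K\max|f|$, this adds at most $2K\beta^{1/2}\delta'$ to the bound.

A concave function that is not affine is not convex. Corollary 4.1 and Theorem 4.2 therefore give the classification.

**Corollary 4.2.** Under Assumption 2.1, in either setting, a regular concave robustness measure is approximable if and only if it is affine.

Finally, the exponent of $\kappa$ in Theorem 4.2 is optimal.

**Theorem 4.3.** Let Assumption 2.1 hold, let $\rho$ be regular and not convex, and let $\epsilon>0$. No algorithm with the resources of Definition 2.1, even allowed polynomial dependence on $1/\kappa$, achieves
$$\mathbb E[r]\le\kappa^{-1/2+\epsilon}\,\mathrm{polylog}(|\mathcal X|/\delta)\,\mathrm{OPT}_n+\delta$$
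for all $\kappa$ and all priors with main-effect share $\kappa$.

## 5. Conclusion

Robustness measures that share an information-gain bound can differ fundamentally in how well they can be optimized. Among regular concave measures, only affine ones allow efficient approximation of the Bayes-optimal policy for every Gaussian prior. A main effect in the prior restores approximability for Lipschitz measures, at a price of $\kappa^{-1/2}$.

The results have limitations. The hard kernels are specially constructed, and Theorem 4.2 shows that well-conditioned product kernels cannot replace them for Lipschitz measures. The reduction takes quasi-polynomial time. The polynomial budget in Algorithm 1 is not optimized and is too large for practical use. Nonlinear convex measures, such as the best case, remain unclassified under arbitrary priors.

## Appendix A. Proofs

### A.1. Proof of Lemma 3.1

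Fix a satisfying assignment $y$ of $\varphi'$, with values in $\{\pm1\}$. Take the complete binary tree whose leaves are the variables, and give leaf $i$ the label $y_i\mathbf 1$. Working upward, give a node whose children have labels $p$ the label $\mathrm{sign}(\hat\theta_p)$. Reuse the estimate if $p$ recurs.

Let $z$ be the root label and put $c=\mathrm{sign}(\hat\theta_z)$. Since $y$ satisfies every clause, the paths of the tree complete $(z,c)$ to a certificate $v$.

Each newly requested block is standard Gaussian given the past. By (2.1), outside an event of the stated probability, every requested block $\theta$ of length $j$ has $\|\theta\|_1/\sqrt j\ge\chi\sqrt j-u$. Also,
$$\langle\mathrm{sign}(\hat\theta),\theta\rangle\ge\|\theta\|_1-2\|\hat\theta-\theta\|_1.$$
Therefore
$$g(v)\ge H-2u-2(\sqrt{md}+\sqrt\ell)\frac{u}{4\sqrt\ell}\ge H-3u\ge h+1.\qquad\square$$

### A.2. Proof of Lemma 3.2

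Say that a pair $p$ *opens* a label $z$ if $\langle z,\theta_p\rangle\ge3\ell/4$. Each block is standard Gaussian given everything that precedes its first reading.

**An assignment for each root.** Just before a challenge block $\theta_z$ is first read, define an assignment $y_z$ as follows. For a variable $i$, start with $z_0=z$. At step $j$, take the earliest already-read pair $p$ that opens $z_{j-1}$, and put $z_j=p^{\,i_j}$. If all $d$ steps succeed, let $y_z(i)$ be the first coordinate of $z_d$. Otherwise, put $y_z(i)=1$. Define
$$M_z=\max\big\{\langle c,\theta_z\rangle/\sqrt{md}:\ y_z\text{ satisfies }c_1,\dots,c_m\big\},$$
with $\max\emptyset=-\infty$. Given the past, $y_z$ is fixed, and $M_z$ is either $-\infty$ or a $1$-Lipschitz function of $\theta_z$.

Split $\theta_z$ into $m$ parts of length $d$. The sign vector of a part indexes a clause violated by $y_z$ with probability at least $c_0$. Independently of the signs, all its coordinates have magnitude at least $1/(2d)$ with probability at least $1/2$. When both events occur, its inner product with every satisfied clause is at least $1/d$ below its $\ell_1$ norm. Hence
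$$\mathbb E[M_z\mid\text{past}]\le\chi\sqrt{md}-\frac{c_0m}{2d\sqrt{md}}\le\chi\sqrt{md}-7u.$$

**Bad events.** Exclude the following events for the blocks that are read.

- (a) A block of length $j$ has $\|\theta\|_1/\sqrt j>\chi\sqrt j+u$.
- (b) A hash block has first coordinate greater than $u$.
- (c) A challenge block has $M_z>\chi\sqrt{md}-6u$.
- (d) A newly read pair opens a label occurring in the index of an earlier block.
- (e) Two distinct pairs open a common label.

Each of (a)–(c) has probability at most $Qe^{-u^2/2}$. In (d), each new block is tested against at most $2Q$ predetermined labels, and each inner product is $N(0,\ell)$. Thus (d) has probability at most $2Q^2e^{-u^2/2}$.

Event (e) implies $\|\theta_p+\theta_{p'}\|_1\ge3\ell/2$. The hash blocks, in order of first reading, are independent standard Gaussian vectors. Since $3/(2\sqrt2)>\chi+u/\sqrt\ell$, inequality (2.1) bounds the probability of (e) by $Q^2e^{-u^2/2}$. The total is at most $6Q^2e^{-u^2/2}$.

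**The output.** Suppose that no bad event occurs. A decoy has score at most $u\le h-1$ by (b). For a certificate $v$ with root $z$, there are two cases.

First, suppose that some link $(z',p)$ is such that $p$ does not open $z'$. By (a),
$$g(v)\le H+2u-(\chi-3/4)\sqrt\ell/\nu\le H-5u.$$

Second, suppose that in every link the pair opens the label. Consider a path $p_1,\dots,p_d$ of $v$ to a variable $i$. By (d), $p_1$ was read before $\theta_z$. For $j\ge2$, the label $z_{j-1}$ occurs in $p_{j-1}$, so (d) shows that $p_j$ was read no later than $p_{j-1}$. Thus all pairs of the path were read before $\theta_z$.

By (e), these are exactly the pairs used to define $y_z(i)$, so the path has value $y_z(i)$. Consequently, $y_z$ satisfies $c_1,\dots,c_m$. By (c) and (a), again $g(v)\le H-5u$.

In both cases, $g(v)\le H-5u\le h-1$. $\square$

### A.3. Proof of Lemma 3.3

Since $\rho$ is continuous and not convex, there are rational vectors $a_0,b_0$ with
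$$\rho(a_0)>\tfrac12\big(\rho(a_0+b_0)+\rho(a_0-b_0)\big).$$
Adding $c\mathbf 1$ to $b_0$ changes the last two values by $c$ and $-c$. We may therefore assume that both are at most $\rho(a_0)-3c_1$, for a rational $c_1>0$.

Put $\phi(t)=\rho(a_0+tb_0)+c_1t^2$ on $[-1,1]$. Then $\phi(\pm1)\le\phi(0)-2c_1$. Hence, for some rational $c_2>0$, every point where $\phi$ is within $c_1$ of its maximum lies in $[-1+c_2,1-c_2]$.

For $\eta\le c_1$, grid search finds a rational $t_0$ with $\phi(t_0)\ge\max\phi-\eta$. Set
$$a=a_0+t_0b_0,\qquad b=c_2(b_0+2c_1t_0\mathbf 1),\qquad c_\rho=c_1c_2^2.$$
Expanding $\phi(t_0+c_2t)\le\phi(t_0)+\eta$ gives the required inequality. The norms of $a$ and $b$ are bounded independently of $\eta$. $\square$

### A.4. Proof of Theorem 4.1

First let $\rho$ be regular and not convex, and use the instance of Section 3.2.

**The objective.** A main design has $F(x)=\Gamma(Z(\xi),\alpha g(v))$, where
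$$\Gamma(z,y)=\Lambda z+\rho\big(za+(y-hz)b/B\big).$$
Here $z$ and $y$ denote real numbers. On $|z|\le2$, $|y|\le B/2$, the second term is $K_1$-Lipschitz in $z$ and $(K_1/B)$-Lipschitz in $y$. In particular, $\Gamma$ is nondecreasing in $z$. If also $|z-1|\le\eta$ and $|y-h|\ge1$, Lemma 3.3 gives
$$\Gamma(z,y)-\Gamma(z,h)\le(2K_1+1)\eta-\frac{c_\rho}{B^2}=-\frac{c_\rho}{2B^2}.\tag{A.1}$$

Let $E$ be the event that:

- all scores and block coordinates have magnitude at most $B/4$;
- some decoy has score at least $\sqrt\ell$;
- $|Z^*-1|\le\eta$.

There are at most $e^{3\ell\nu}+L$ scores and coordinates, each with standard deviation at most $2$. There are $4^\ell$ independent decoys, each exceeding $\sqrt\ell$ with probability at least $2^{-\ell}$. These facts and (2.1) give $\mathbb P(E^c)=O(e^{-u^2/2})$.

On $E$, probes have $F\le\rho(0)+1/4$, whereas
$$\Gamma(Z^*,h)\ge\Lambda/2+\rho(0)-3K_1/2=\rho(0)+2.$$
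Using the high decoy for the lower bound and (A.1) for the upper bound, we obtain
$$\Gamma(Z^*,h)-K_1/N\le F(x^*)\le\max_{|y-h|\le1}\Gamma(Z^*,y).\tag{A.2}$$
Finally, polynomial growth of $\rho$ and $\log|\mathcal X|=u^{O(1)}$ imply that every policy has
$$\mathbb E[r^2]\le u^{O(1)}.\tag{A.3}$$

**Satisfiable case.** Run the procedure of Lemma 3.1 and also estimate $\theta_0$. Estimate each required coordinate from $\lceil1+\sigma^2\rceil B^2u^2N^2$ evaluations of its probe. Probes do not depend on $w$, so this is possible in either setting. The total is at most $SN^2=n$ evaluations.

Outside an event of probability $s^{O(1)}e^{-u^2/2}$, the event $E$ holds, all coordinate errors are at most $1/N$, and $g(v)\ge h+1$. The argument uses only that the errors are at most $2/N$.

Take $\xi=\mathrm{sign}(\hat\theta_0)$, so that $Z(\xi)\ge Z^*-O(1/N)$. The values $\alpha g(v)$ cover $[h-1,h+1]$ with spacing at most $B/(4N)$. By (A.2), some $\alpha$ gives regret $O(1/N)$.

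The plug-in estimates of $Z(\xi)$ and $g(v)$ have errors $O(1/N)$ and $O(B/N)$, respectively. Maximizing the plug-in value of $\Gamma$ over $\alpha$ therefore also gives regret $O(1/N)$.

By (A.3), Cauchy–Schwarz and $u\ge\log s$, the exceptional event contributes less than any fixed negative power of $s$. Thus
$$\mathrm{OPT}_n=O(1/N)=O(n^{-2/5}),\tag{A.4}$$
which is at most $n^{-1/3}$ for large $s$.

**Unsatisfiable case.** Consider a policy with $T'\le e^{u^2/8}$ evaluations. Treat $\theta_0$ as independent randomness. We can simulate the policy, and read the blocks of its recommendation, using at most $Q=(\nu+1)(T'+1)$ blocks. Here $6Q^2e^{-u^2/2}=o(1)$.

By Lemma 3.2, with probability $1-o(1)$, the event $E$ holds and the recommendation is a probe or a main design with $g(v)\le h-1$. A probe has regret at least $1$. For such a main design, $\alpha g(v)\le h-1$. Monotonicity in $z$, (A.1) and (A.2) then give
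$$r\ge\frac{c_\rho}{2B^2}-\frac{K_1}{N}\ge\frac{c_\rho}{4B^2}.\tag{A.5}$$
Hence $\mathbb E[r]\ge c_\rho/(8B^2)\ge u^{-C}$.

**PTR measure.** Let $\mathcal X$ consist of $V$ and the probes. Put $f(v,\cdot)=(\bar h\,g(v)/h)\mathbf 1$, and multiply the probe values by $\bar h$. When the first two conditions of $E$ hold, probes have $F=0$ and some decoy has $F=1$. Moreover, $F(v)=1$ exactly when $g(v)\ge h$.

Define $S,N,n$ as before with $L=0$. The factor $s$ in $S$ absorbs the constant change in probe cost. Lemma 3.1 gives zero regret outside an event of probability $s^{O(1)}e^{-u^2/2}$ in the satisfiable case. Lemma 3.2 gives regret $1$ with probability $1-o(1)$ otherwise. $\square$

### A.5. Proof of Corollary 4.1

Given a candidate algorithm, construct the instance, sample $f$, simulate the algorithm and compute its regret. By (A.3) and Chebyshev's inequality, $u^{O(1)}$ repetitions distinguish $\mathbb E[r]\le u^{-C}/4$ from $\mathbb E[r]\ge u^{-C}$ with bounded error. The total time is $2^{u^{O(1)}}$.

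For part 1, take $u=\lceil\log s\rceil$ and $\delta=u^{-C}/8$. The budget is $s^{O(1)}\le e^{u^2/8}$. In the satisfiable case, the regret is at most $u^{O(1)}n^{-1/3}+\delta\le u^{-C}/4$. The test therefore decides 3SAT, contradicting Assumption 2.1.

For part 2, take $u=\lceil s^{\epsilon'}\rceil$. Choose $\epsilon'>0$ so small that the test runs in time $2^{s^\epsilon}$ and $s^{-1/10}\le u^{-C}/4$. With $c=\epsilon'/C$, we have $\exp(n^c)\le e^{u^2/8}$, and the same test applies. $\square$

### A.6. Proof of Theorem 4.2

Write $M=|\mathcal X\times\Omega|$ and let $\pi_x(f)\propto e^{F(x)/\tau}$ be a probability vector. Given $f$, draw $Y\sim\pi(f)$ independently of everything else. The gap $\Delta=F(x^*)-F(Y)$ satisfies $\mathbb E\Delta\le\tau\log|\mathcal X|$. We first treat priors with main-effect share $\kappa$.

**Step 1: reduction to the uncertainty at $Y$.** Let $W=\max_{x,w}(|f-\mu_T|-\beta^{1/2}\sigma_T)_+$. Then $\mathbb EW\le Me^{-\beta/2}$ and
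$$|F(x)-\rho(\mu_T(x,\cdot))|\le K\big(\beta^{1/2}\bar\sigma_T(x)+W\big).$$
Compare the recommendation with $Y$. Since posterior variances decrease, for every $t\le T$,
$$\mathbb E[r]\le\tau\log|\mathcal X|+2K\beta^{1/2}\,\mathbb E\bar\sigma_t(Y)+2KMe^{-\beta/2}.\tag{A.6}$$

**Step 2: choice of a round.** Let $\mathcal H_t$ be the history and $\Sigma_t$ the posterior covariance of $f$. Let $D_t$ be diagonal with entry $\mathbb P(Y=x\mid\mathcal H_t)$ at $(x,w)$. Put
$$\Psi_t=\mathrm{tr}(\Sigma_tD_t)\in[0,J],\qquad\lambda_t=\|\Sigma_t^{1/2}D_t\Sigma_t^{1/2}\|_{\mathrm{op}}.$$
Given $\mathcal H_t$, the design $x_{t+1}$ is an independent copy of $Y$. Evaluating all environments reduces the covariance at least as much as evaluating a uniformly chosen one. The rank-one update formula therefore gives
$$\mathbb E[\Psi_t-\Psi_{t+1}\mid\mathcal H_t]\ge\frac{\mathrm{tr}(\Sigma_tD_t\Sigma_tD_t)}{J(1+\sigma^2)}\ge\frac{\lambda_t^2}{J(1+\sigma^2)}.$$
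Hence we can fix $t<T$ with $\mathbb E\lambda_t^2\le J^2(1+\sigma^2)/T$.

**Step 3: a competing policy removes little variance at $Y$.** Take any policy with $n$ evaluations and expected regret $\varepsilon$. Run it on the same $f$, with fresh randomness and without access to $\mathcal H_t$. Call its recommendation $x^\circ$. Let $\mathcal D$ contain all of its randomness, including noise, and the exact vectors $f(x,\cdot)$ at its evaluated designs and at $x^\circ$.

Condition on $\mathcal H_t$ and write $f=\mu_t+\Sigma_t^{1/2}\theta$, with $\theta$ standard Gaussian. By Gram–Schmidt, the exact values amount to $n'=J(n+1)$ measurements $\langle\theta,e_j\rangle$. The $e_j$ are orthogonal, and each is a unit vector or zero. Each is determined by the earlier measurements and the independent randomness.

For fresh standard normal variables $\zeta_j$, put
$$\theta^{(j)}=\theta+\sum_{i\le j}(\zeta_i-\langle\theta,e_i\rangle)e_i.$$
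Given the independent randomness and the first $j-1$ measurements, $\theta^{(j-1)}$ is standard Gaussian, and $\theta^{(j)}$ resamples its $e_j$ coordinate. Likewise, $\theta^{(n')}$ is standard Gaussian and independent of $\mathcal D$.

Let $\phi(\theta)=(\sqrt{\pi_x})_x$. For any direction $e$, almost everywhere,
$$\|\partial_e\phi\|^2=\frac{\mathrm{Var}_{x\sim\pi}(\partial_eF(x))}{4\tau^2}\le\frac{K^2}{4\tau^2}\sum_{x,w}\pi_x\,(\Sigma_t^{1/2}e)_{x,w}^2.$$
The Poincaré inequality along $e_j$ gives $\mathbb E\|\phi(\theta^{(j)})-\phi(\theta^{(j-1)})\|^2\le K^2\lambda_t/(2\tau^2)$. Summing the $L^2$ norms,
$$\|\phi(\theta)-\phi(\theta^{(n')})\|_{L^2}\le n'K\sqrt{\lambda_t}/\tau.$$

The total variance that $\mathcal D$ removes at a design $x$ is
$$\psi(x)^2=\sum_{j,w}(\Sigma_t^{1/2}e_j)_{x,w}^2\le J.$$
Independence gives $\mathbb E\sum_x\pi_x(\theta^{(n')})\psi(x)^2\le n'\lambda_t$. By Minkowski's inequality,
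$$\mathbb E[\psi(Y)^2\mid\mathcal H_t]^{1/2}\le\sqrt{n'\lambda_t}+\frac{\sqrt J\,n'K\sqrt{\lambda_t}}{\tau}\le\frac{2\sqrt J\,n'K\sqrt{\lambda_t}}{\tau}.$$
Define $\bar\sigma^\circ$ in the same way as $\bar\sigma_t$, but conditionally on $(\mathcal H_t,\mathcal D)$. Since $\bar\sigma_t\le\bar\sigma^\circ+\psi$, taking full expectations yields
$$\mathbb E\bar\sigma_t(Y)\le\mathbb E\bar\sigma^\circ(Y)+\frac{2KJ^{3/2}(n+1)}{\tau}\Big(\frac{J^2(1+\sigma^2)}{T}\Big)^{1/4}.\tag{A.7}$$

**Step 4: remaining variance forces regret.** For fixed linear observations, posterior covariance is monotone in the prior and noise covariances. This follows because each posterior variance is a minimum mean squared error over linear predictors.

Let $k^\circ$ be the posterior kernel of a GP with kernel $k_{\mathcal X}$, observed with noise $\sigma^2$ at $x_1,\dots,x_t$ and exactly at the designs in $\mathcal D$. The covariance $\Sigma^\circ$ of $f$ given $(\mathcal H_t,\mathcal D)$ satisfies
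$$\kappa k^\circ\otimes\mathbf 1\mathbf 1^\top\preceq\Sigma^\circ\preceq k^\circ\otimes I_J.$$
For the left inequality, note that under the lower prior in Definition 3.1, a round observes this GP with noise $\sigma^2/(\kappa J)\ge\sigma^2$.

Conditionally, we can therefore write $f(x,w)=f_0(x)+f_1(x,w)$. Here $f_0$ is centered Gaussian, independent of $f_1$, and has standard deviation $\sigma_0(x)\ge\sqrt\kappa\,\bar\sigma^\circ(x)$. Let $f_0'$ be a fresh copy of $f_0$, put $c=1/(2\sqrt\beta)$, and define
$$F'=F-(1-\sqrt{1-c^2})f_0+cf_0'.$$
By condition 1 of regularity, $F'$ has the same conditional law as $F$. Also, $F'(x^\circ)=F(x^\circ)$, because $f(x^\circ,\cdot)$ is known exactly.

Let $G$ be the event that $f_0\le\sqrt\beta\,\sigma_0$ everywhere, so that $\mathbb P(G^c)\le Me^{-\beta/2}$. Given all other variables, $f_0'(Y)\ge\sigma_0(Y)$ with probability at least $1/7$. When both events occur,
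$$F'(Y)-F'(x^\circ)\ge(c-c^2\sqrt\beta)\sigma_0(Y)-\Delta=\frac{\sigma_0(Y)}{4\sqrt\beta}-\Delta.$$
The variable $\max F'-F'(x^\circ)$ is nonnegative and has expectation $\varepsilon$. Hence
$$7\varepsilon\ge\frac{\mathbb E[\mathbf 1_G\,\sigma_0(Y)]}{4\sqrt\beta}-\mathbb E\Delta.$$
Since $\bar\sigma^\circ\le1$, we obtain
$$\mathbb E\bar\sigma^\circ(Y)\le4\sqrt{\beta/\kappa}\,(7\varepsilon+\tau\log|\mathcal X|)+Me^{-\beta/2}.\tag{A.8}$$

**Step 5: conclusion.** By (A.6)–(A.8), $\mathbb E[r]-56K\beta\kappa^{-1/2}\varepsilon$ is at most
$$\frac{9K\beta\tau\log|\mathcal X|}{\sqrt\kappa}+2K(1+\sqrt\beta)Me^{-\beta/2}+\frac{4K^2\sqrt\beta\,J^{3/2}(n+1)}{\tau}\Big(\frac{J^2(1+\sigma^2)}{T}\Big)^{1/4}.$$
Each term is at most $\delta/3$, using $\log|\mathcal X|\le\beta$ and $(1+\sqrt\beta)e^{-\beta/4}\le2$. Let $\varepsilon$ decrease to $\mathrm{OPT}_n$.

**Affine measures.** Now $F$ is itself Gaussian. Step 1 holds with
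$$W=\max_x\big(|F(x)-\rho(\mu_T(x,\cdot))|/K-\sqrt\beta\,\bar\sigma_T(x)\big)_+.$$
Steps 2 and 3 are unchanged. The inequality $\bar\sigma_t\le\bar\sigma^\circ+\psi$ still holds, because the coefficients of $\rho$ have $\ell_1$ norm at most $K$. In Step 4, take $f_0=F-\mathbb E[F\mid\mathcal H_t,\mathcal D]$. Its standard deviation is $K\bar\sigma^\circ\ge\bar\sigma^\circ$, and $F'$ again has the conditional law of $F$. Thus (A.8) holds with $\kappa=1$ for every prior. $\square$

### A.7. Proof of Theorem 4.3

Take the instance of Section 3.2 with $u=\lceil\log s\rceil$. Put
$$\bar k(x,x')=J\sum_wk((x,w),(x',w)),$$
so that $k\preceq\bar k\otimes I_J$ by Cauchy–Schwarz. Add to $f$ an independent GP $f_0(x)$ with kernel $2\kappa\bar k$, where $\kappa\le1/(2J)$. The new prior has main-effect share $\kappa$, witnessed by $k_{\mathcal X}=2\bar k$.

Choose $\kappa=N^{-2}u^{-C'}$, with $C'$ large enough that $\max|f_0|\le1/(BN)$ outside an event of probability $e^{-u^2/2}$. The variance remains below $1$.

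The added process changes each coordinate estimate in Appendix A.4 by at most $1/N$, which that proof allows. It changes the regret of any design by at most $2/N$. In Lemmas 3.1 and 3.2, it counts as independent randomness. Thus (A.3)–(A.5) remain valid up to constant factors.

Take $\delta=u^{-C}/8$, enlarging $C$ if necessary. The assumed algorithm uses $s^{O(1)}$ evaluations. In the satisfiable case, its regret is at most
$$\kappa^{-1/2+\epsilon}u^{O(1)}/N+\delta=N^{-2\epsilon}u^{O(1)}+\delta\le u^{-C}/4.$$
In the unsatisfiable case, it is at least $u^{-C}$. The test in Appendix A.5 now contradicts Assumption 2.1. $\square$
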